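# Finding Strings Common to a Set of Patterns

Claude

*Autonomous unpublished manuscript*

A *pattern* is a string of constants and variables, and it *generates* the strings obtained by replacing its variables with non-null strings of constants. We consider the problem of finding a string generated by every member of a given finite set of patterns. The main result is a polynomial-time algorithm for sets of arbitrarily many one-variable patterns. Its output is compressed, since the shortest common string may have superpolynomial length. We also prove that a finite set of one-variable patterns has a common one-variable instance if every two of its members do, and has infinitely many common strings if every three of its members do. Apart from finitely many strings, the intersection of their languages is empty, a one-variable pattern language, or a single periodic family. For three-variable patterns the problem is NP-hard. The two-variable case is left open.

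## 1. INTRODUCTION

Suppose that several patterns are given and we want a string that fits all of them. The patterns $xx$ and $010x$ both generate $0101$, $010010$, and every string of the form $010t010t$. The patterns $x0x$ and $xx0$ share only $000, 00000, \ldots$. Any two of $x0x$, $xx0$, $1x$ have infinitely many strings in common, but the three together have none.

Angluin [1] gave a polynomial-time algorithm that finds a one-variable pattern descriptive of a set of strings. She also observed that the pattern languages are not closed under intersection. We ask her question with strings and patterns exchanged: what does an intersection of one-variable pattern languages look like, and can an element of it be found in polynomial time? Searching through candidate strings will not do, since the shortest string common to $x^2, x^3, x^5, x^7, \ldots$ has length $2\cdot3\cdot5\cdot7\cdots$.

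Section 2 contains definitions. Section 3 shows that the problem is NP-hard for three-variable patterns. The next three sections concern one-variable patterns. Section 4 shows that such patterns have a common instance as soon as every two of them do. Section 5 describes the common strings when there is no common instance, and shows that a finite intersection is always caused by at most three of the patterns. Section 6 gives an $O(N^5)$ algorithm, where $N$ is the total length of the patterns. Section 7 lists what remains open.

The closest earlier work concerns word equations. A string common to $m$ one-variable patterns is a solution of a system
$$p_1(x_1)=p_2(x_2)=\cdots=p_m(x_m)$$
in $m$ unknowns. Equations in one unknown can be solved in linear time [5], and their solution sets are well understood [6, 9]. Equations in two unknowns can be solved in polynomial time [3, 4], which covers the case $m=2$. For unbounded $m$ we know of no earlier bound better than the polynomial space that suffices for arbitrary equations [10]. Plandowski and Rytter [11] test solvability in polynomial time when the lengths of the unknowns are supplied, but here the lengths must be found.

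Some of our tools are familiar. Pumping a periodic factor of a solution is standard in the study of word equations, going back at least to Makanin [8]. Lemma 4.3 adapts the comparison of strings of equal length in [1, Lemma 3.2]. The counting in Lemma 5.3 is in the spirit of the letter sums used in [9]. Section 3 uses the encoding of truth assignments by residues due to Stockmeyer and Meyer [12].

## 2. DEFINITIONS

$\Sigma$ is a finite alphabet of constants containing $0$ and $1$. As in [1], $L(p)$ is the set of strings obtained from the pattern $p$ by substituting non-null strings of constants for its variables. For a finite nonempty set $P$ of patterns, let $L(P)=\bigcap_{p\in P}L(p)$. Each pattern is matched separately, so the names of variables are irrelevant. We write $L(p,q)$ for $L(\{p,q\})$, and similarly for larger sets.

A *one-variable pattern* has the form
$$p=u_0xu_1x\cdots xu_j,\qquad j\ge1,\quad u_t\in\Sigma^*.$$
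We call $j$ its *degree* and the $u_t$ its *blocks*. The result of substituting $\pi$ for $x$ is written $p(\pi)$. If $\pi$ is a one-variable pattern, then $p(\pi)$ is an *instance* of $p$, and $L(p(\pi))\subseteq L(p)$. Instances are thus always one-variable patterns. Two patterns are *compatible* if they have a common instance.

From Section 4 on, $P=\{p_1,\ldots,p_m\}$ is a set of one-variable patterns, and $p_i$ has degree $j_i$ and contains $c_i$ occurrences of constants. We put
$$N=\sum|p_i|,\qquad C=\sum c_i,\qquad J=\operatorname{lcm}(j_1,\ldots,j_m).$$
Every string of $L(p_i)$ has length congruent to $c_i$ modulo $j_i$. Hence all lengths of strings of $L(P)$ are congruent modulo $J$.

A positive integer $e$ is a *period* of a string if any two of its letters at distance $e$ are equal. The infinite string $www\cdots$ is denoted $w^\omega$. A string is *primitive* if it is not a power of a shorter string. The $|w|$ cyclic shifts of a primitive string $w$ are distinct.

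We use the Chinese remainder theorem in the following form: finitely many residue classes have a common element if every two of them do.

## 3. FINDING A COMMON STRING

With no bound on the number of variables, our problem is as hard as solving word equations in non-null strings. Indeed, an equation $U=V$ has such a solution if and only if the patterns $xx$ and $(U0VU1V)(V0UV1U)$ have a common string. Three variables per pattern already make the problem NP-hard.

**THEOREM 3.1.** *It is NP-hard to decide whether a given finite set of patterns, each having at most three variables, has a common string.*

*Proof.* Take a formula in conjunctive normal form with three literals per clause. Associate the $i$th odd prime with its $i$th propositional variable. An integer $n$ encodes the assignment in which a variable is true exactly when its prime divides $n$.

The *modulus* of a clause is the product of the primes of its variables. Whether $n$ falsifies a clause depends only on the residue of $n$ modulo this number. Let $M$ be the largest modulus.

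We start with the patterns $x0x10^M$ and $xx010^M$. Their common strings are the strings $s_n=0^n10^M$ with $n$ odd and $n\ge3$. For each clause, of modulus $q$, and each falsifying residue $a$ with $0\le a<q$, we add the pattern
$$0^a\,x_1^q\,x_2\,1\,x_2\,x_3\,0^{M-q}.$$
The construction takes polynomial time.

The string $s_n$ contains a single $1$. So the added pattern generates $s_n$ if and only if $n=a+q\ell+\ell'$ for some $\ell\ge1$ and $1\le \ell'\le q-1$. This condition implies $n\not\equiv a\pmod q$, and is equivalent to it when $n\ge 2M$. Thus a common string yields a satisfying assignment. Conversely, every assignment is encoded by some odd $n\ge2M$, and if the assignment is satisfying then $s_n$ is a common string. ▌

## 4. COMMON INSTANCES

### A Representation of Patterns

Let $F$ be the free group on $\Sigma$. For $p=u_0x\cdots xu_j$, let $H_p$ be the subgroup of $\mathbb Q/\mathbb Z$ generated by $1/j$. Define a function from the nonzero elements of $H_p$ to $F$ by
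$$f_p(t/j)=u_j^{-1}u_tu_0^{-1},\qquad 0<t<j.$$
This function is unchanged when $x$ is replaced by $\alpha x\beta$ with $\alpha,\beta\in\Sigma^*$.

Let $G$ be a finite subgroup of $\mathbb Q/\mathbb Z$ containing $H_p$. A function $G\setminus\{0\}\to F$ *respects* $p$ if it agrees with $f_p$ on $H_p\setminus\{0\}$ and is constant on every other coset of $H_p$.

**LEMMA 4.1.** *The pattern $r=v_0x\cdots xv_d$ is an instance of $p=u_0x\cdots xu_j$ if and only if $u_0$ is a prefix of $v_0$, $u_j$ is a suffix of $v_d$, $j$ divides $d$, and $f_r$ respects $p$.*

*Proof.* Let $\pi=\alpha xw_1x\cdots w_{e-1}x\beta$. The equality $r=p(\pi)$ says that $d=je$, $v_0=u_0\alpha$, $v_d=\beta u_j$, and
$$v_{te}=\beta u_t\alpha\quad(0<t<j),\qquad v_{te+a}=w_a\quad(0\le t<j,\ 0<a<e).$$
Given the first three conditions, the first displayed family says that $f_r(t/j)=f_p(t/j)$. The second can be met by a choice of the $w_a$ exactly when $f_r$ is constant on the other cosets of $H_p$. ▌

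### Pairs Suffice

Consider the following conditions on two patterns $p$ and $q$.

(i) One of their first blocks is a prefix of the other, and one of their last blocks is a suffix of the other.

(ii) $f_p=f_q$ on the nonzero elements of $H_p\cap H_q$.

(iii) $f_p(a)=f_q(b)$ whenever $a\in H_p\setminus H_q$ and $b\in H_q\setminus H_p$.

(iv) $f_p(a+h)=f_p(a)$ whenever $a\in H_p\setminus H_q$ and $h\in H_p\cap H_q$, and likewise with $p$ and $q$ exchanged.

Write $H_i$ and $f_i$ for $H_{p_i}$ and $f_{p_i}$. The group $H=H_1+\cdots+H_m$ is generated by $1/J$.

**LEMMA 4.2.** (a) *If some function respects both $p$ and $q$, then (ii)–(iv) hold.*

(b) *If every two members of $P$ satisfy (ii)–(iv), then exactly one function $f$ on $H\setminus\{0\}$ respects every member of $P$. Each of its values is a value of some $f_i$.*

*Proof.* (a) Conditions (ii) and (iv) are immediate. For (iii), a function $\varphi$ respecting both patterns satisfies $\varphi(a)=\varphi(a+b)=\varphi(b)$.

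(b) We begin with uniqueness. Write a nonzero $\theta\in H$ as $\theta_1+\cdots+\theta_m$ with $\theta_i\in H_i$. Let $i$ be least such that $\theta_i+\cdots+\theta_m\in H_i$. Subtracting $\theta_1,\ldots,\theta_{i-1}$ in turn never produces $0$ and never changes the value of $f$. Therefore
$$f(\theta)=f_i(\theta_i+\cdots+\theta_m).\tag{1}$$

For existence, let $U=\bigcup H_i\setminus\{0\}$. By (ii), the $f_i$ combine into one function $f$ on $U$. For $a\in U$ let $I(a)=\{i:a\in H_i\}$. By (iii), $f(a)=f(b)$ unless one of $I(a)$, $I(b)$ contains the other.

Call a sum $a_1+\cdots+a_k$ of elements of $U$ *separated* if the sets $I(a_t)$ are pairwise disjoint. The function $f$ takes the same value on all terms of such a sum, and we call this the *value* of the sum.

Every nonzero $\theta\in H\setminus U$ is a separated sum. To see this, take a representation with the fewest terms, and note that two terms in the same $H_i$ could be merged.

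Suppose that two separated sums $\sum a_t$ and $\sum b_u$ equal to $\theta$ have different values. Both have at least two terms, and every $I(a_t)$ is comparable under inclusion with every $I(b_u)$. By symmetry we may assume $I(a_1)\subseteq I(b_1)$. Since $I(b_2)$ is comparable with $I(a_1)$, it meets $I(b_1)$, a contradiction. So we may define $f(\theta)$ to be the value of any separated sum equal to $\theta$.

It remains to show that $f$ is constant on each coset $K\ne H_i$ of $H_i$. Among the sums of elements of $U$ that lie in $K$, choose one, $a_1+\cdots+a_k$, with $k$ least. No $a_t$ lies in $H_i$, and every $k$-term sum lying in $K$ is separated. Moreover, $f$ assigns to the total of each such sum its value, because for $k\ge2$ the coset $K$ misses $U$.

Let $\gamma$ be the value of the chosen sum. Let $\theta=h+a_1+\cdots+a_k$ with $0\ne h\in H_i$. There are three cases.

1. $I(h)$ meets some $I(a_t)$. Then $a_t+h\in U$, and $f(a_t+h)=f(a_t)$ by (iv). So $\theta$ is a $k$-term sum of value $\gamma$.
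2. $I(h)$ meets no $I(a_t)$, and $\theta\notin U$. Then $h+a_1+\cdots+a_k$ is a separated sum of value $\gamma$.
3. $I(h)$ meets no $I(a_t)$, and $\theta\in U$. Then $k=1$. The sets $I(\theta)$ and $I(a_1)$ are disjoint, since a group containing $\theta$ and $a_1$ contains $h$. So $f(\theta)=f(a_1)$.

In each case $f(\theta)=\gamma$. ▌

**LEMMA 4.3.** *If $s$ and $s'$ are distinct strings of equal length in $L(P)$, then some common instance of $P$ generates $s$.*

*Proof.* At some position, $s$ has a letter $a$ and $s'$ has a letter $b\ne a$. Obtain $\pi$ from $s$ by writing $x$ at every position where $s$ has $a$ and $s'$ has $b$. Then $s=\pi(a)$.

If $s=p_i(y)$ and $s'=p_i(y')$, then $|y|=|y'|$. The same rule applied to $y$ and $y'$ gives a pattern $\pi_i$ with $\pi=p_i(\pi_i)$. ▌

**THEOREM 4.4.** *For a finite set $P$ of one-variable patterns, the following are equivalent.*

(a) *$P$ has a common instance.*

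(b) *Every two members of $P$ are compatible.*

(c) *Every two members of $P$ satisfy (i)–(iv).*

(d) *$L(P)$ contains two distinct strings of equal length.*

*When they hold, $P$ has a common instance $r$, of degree $J$ and length at most $(C+1)J$, of which every common instance is an instance. Moreover, $L(P)$ consists of $L(r)$ and at most $C$ further strings, all shorter than $r$.*

*Proof.* Clearly (a) implies (b) and (d). Lemma 4.3 shows that (d) implies (a). Lemmas 4.1 and 4.2(a) show that (b) implies (c).

Assume (c). Let $v_0$ be the longest first block and $v_J$ the longest last block of a member of $P$. Take $f$ from Lemma 4.2, and set
$$g(\theta)=v_Jf(\theta)v_0.$$
Each $f(\theta)$ has the form $u_j^{-1}u_tu_0^{-1}$ for the blocks of some $p_i$. Hence $g(\theta)=(v_Ju_j^{-1})\,u_t\,(u_0^{-1}v_0)$ is a string over $\Sigma$, of length at most $C$. Define
$$r=v_0\,x\,g(1/J)\,x\,g(2/J)\cdots g((J-1)/J)\,x\,v_J.$$
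Then $f_r=f$, so $r$ is a common instance by Lemma 4.1. Also $|r|\le(C+1)J$.

Let $r'$ be any common instance. Its degree is a multiple of $J$, its first block begins with $v_0$, and its last block ends with $v_J$. By uniqueness, $f_{r'}$ agrees with $f$ on $H\setminus\{0\}$. Outside $H$ it is invariant under translation by each $H_i$, and hence by $H$. So $r'$ is an instance of $r$.

By Lemma 4.3, a string of $L(P)\setminus L(r)$ is therefore the only string of its length in $L(P)$. But $L(r)$ contains at least two strings of every length $n\ge|r|$ with $n\equiv|r|\pmod J$. The exceptional strings thus have distinct lengths among $|r|-J,\ |r|-2J,\ldots$, and there are at most $C$ of them. ▌

**EXAMPLE 4.5.** Let $p=0x1x$ and $q=0x01x01x0$. Then $f_p(1/2)=f_q(1/3)=f_q(2/3)=1\cdot0^{-1}$. The patterns are compatible, and $r=0(x01)^5x0$. Indeed, $r=p(x01x01x0)=q(x01x)$.

## 5. SETS WITHOUT A COMMON INSTANCE

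In Lemmas 5.1–5.3 we assume that $P$ has no common instance. Then $C\ge1$, since otherwise $x^J$ would be one. A string of $L(P)$ is *long* if its length is at least $10CJ$.

### Cutting a Long String

Put $E_i=J/j_i$. We identify $\mathbb Z/J\mathbb Z$ with $\{0,\ldots,J-1\}$, and let $G_i$ be its subgroup generated by $E_1,\ldots,E_i$. Thus $G_0=\{0\}$ and $G_m=\mathbb Z/J\mathbb Z$.

For each $k\in G_i\setminus G_{i-1}$ fix a *parent* $k^*\in G_{i-1}$ with $k^*\equiv k\pmod{E_i}$. We say that $k$ is *attached by* $p_i$. The parents form a tree with root $0$.

**LEMMA 5.1.** *Let $s=p_1(y_1)=\cdots=p_m(y_m)$ be long, of length $n$. Then $s=\rho(z)$, where $\rho$ has degree $J$, $|z|=\lfloor n/J\rfloor-4C$, and the following hold.*

(a) *For each $p_i=u_0x\cdots xu_j$ we have $\rho=u_0\sigma_0u_1\cdots\sigma_{j-1}u_j$, where every $\sigma_t$ has degree $E_i$ and $\sigma_t(z)=y_i$.*

(b) *For $k=tE_i+a$ with $0\le a<E_i$, let $o_i(k)$ be the number of constants in $\sigma_t$ before its $(a+1)$st $x$. If $k\equiv k'\pmod{E_i}$, then $|o_i(k)-o_i(k')|\le3C$. If $k$ is attached by $p_i$, then $o_i(k)=o_i(k^*)$.*

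(c) *The numbers $o_i(k)$, the lengths of the $\sigma_t$, and the lengths of the blocks of $\rho$ do not depend on $s$.*

*Proof.* Let $s$ occupy the real interval $[0,n]$, one unit to a letter. Fix $i$, write $j=j_i$ and $c=c_i$, and number the copies of $y_i$ from $0$ to $j-1$. Copy $t$ begins at $tn/j+\gamma_t$, where
$$\gamma_t=|u_0\cdots u_t|-tc/j.$$
Both terms of this difference are nondecreasing in $t$ and lie in $[0,c]$. Hence $|\gamma_t|\le c$ and $|\gamma_t-\gamma_{t'}|\le c$. Copy $t$ ends at $(t+1)n/j+\gamma_t-c/j$, so it covers the interval $[tn/j+c,\ (t+1)n/j-c]$.

Let $\lambda=n/J$, and let $z$ be the factor of $s$ occupying $[2C,\lfloor\lambda\rfloor-2C]$. For each $k$ we shall mark an occurrence of $z$ beginning at
$$k\lambda+2C+\varepsilon_k,\qquad\text{where }|\varepsilon_k|\le c_1+\cdots+c_i\text{ if }k\in G_i.$$
Such an occurrence lies within $[k\lambda+C,\ (k+1)\lambda-C]$. Hence, for every $i$, it lies within copy $\lfloor k/E_i\rfloor$ of $y_i$.

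We start with $\varepsilon_0=0$. If $k$ is attached by $p_i$, the occurrence marked for $k^*$ lies in copy $t^*=\lfloor k^*/E_i\rfloor$ of $y_i$. We mark the corresponding occurrence in copy $t=\lfloor k/E_i\rfloor$. Then $\varepsilon_k=\varepsilon_{k^*}+\gamma_t-\gamma_{t^*}$, which satisfies the required bound.

The marked occurrences are disjoint. Replacing them with $x$ gives $\rho$ and proves (a). For $k=tE_i+a$ we have
$$o_i(k)=a(\lambda-\lfloor\lambda\rfloor+4C)+2C+\varepsilon_k-\gamma_t.$$
This gives the bound in (b). The equality in (b) holds by construction.

Finally, the quantities in (c) are determined by $P$, the $\varepsilon_k$, and $\lambda-\lfloor\lambda\rfloor$. None of these depends on $s$, since $n$ is determined modulo $J$. ▌

If every $o_i$ had period $E_i$, then for each $i$ the patterns $\sigma_t$ would be identical, and $\rho$ would be a common instance. We have therefore shown the following.

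(∗) *For some $i$, the function $o_i$ does not have period $E_i$.*

Call a nonzero number $|o_i(k)-o_i(k')|$ with $k\equiv k'\pmod{E_i}$ a *shift*. By (∗), a shift exists. Each shift is the distance between two occurrences of $z$ in some $y_i$. It is at most $3C<|z|$, so it is a period of $z$.

Let $e\le3C$ be the least period of $z$, and let $w$ be the prefix of $z$ of length $e$. Then $w$ is primitive and $z$ is a prefix of $w^\omega$.

**LEMMA 5.2.** *Let $\tilde z$ be a prefix of $w^\omega$ with $|\tilde z|\ge6C$ and $|\tilde z|\equiv|z|\pmod e$. Then for each $i$ the strings $\sigma_t(\tilde z)$ are equal, so that $\rho(\tilde z)\in L(P)$. Consequently, every $n'\ge10CJ$ with $n'\equiv n\pmod{eJ}$ is the length of a string of $L(P)$.*

*Proof.* It suffices to show that if $\sigma_0(\tilde z)=\sigma_t(\tilde z)$ and $|\tilde z|\ge6C$, then the same equality holds for the prefixes of $w^\omega$ of lengths $|\tilde z|\pm e$.

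In the common value of the two sides, corresponding occurrences of $\tilde z$ overlap in at least $|\tilde z|-3C\ge e$ letters. Choose a factor of length $e$ in each overlap. Delete all the chosen factors, or duplicate them all. On either side, this replaces every occurrence of $\tilde z$ by the prefix of $w^\omega$ that is $e$ letters shorter, or longer.

For the last assertion, $\rho(\tilde z)$ has length $n'=n+J(|\tilde z|-|z|)$, and $|\tilde z|=\lfloor n'/J\rfloor-4C$. ▌

Thus every long string belongs to an infinite periodic family. We next show that there is only one such family.

**LEMMA 5.3.** *Any two long strings yield the same $w$, and their lengths are congruent modulo $|w|J$.*

*Proof.* Let the strings be $\rho(z)$ and $\rho'(z')$. We use primes for the data of the second. Put $\Lambda=|\rho|$. By Lemma 5.2, we may lengthen $z$ and $z'$ by whole periods until $|z|,|z'|\ge2\Lambda$.

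As $z$ is lengthened, its prefixes converge to $w^\omega$ and its suffixes converge to a periodic string infinite to the left. The same holds for $z'$. Every shift is a period of all four infinite strings.

Let $D(h)$ be the number of positions at which the first $h$ letters of the two right-infinite strings differ. Define $D^*(h)$ similarly for the last $h$ letters of the left-infinite strings. Put
$$\mu=\lim_{h\to\infty} D(h)/h,\qquad \nu=\lim_{h\to\infty} D^*(h)/h.$$
For every shift $\delta$ and every $h\ge0$,
$$D(h+\delta)-D(h)=\mu\delta,\qquad D^*(h+\delta)-D^*(h)=\nu\delta.\tag{2}$$
We shall prove that $\mu=\nu=0$.

Let $v_0,\ldots,v_J$ be the blocks of $\rho$. For $0<k<J$, let $d(k)$ be the number of positions at which $v_k$ and $v_k'$ differ. Let $d(0)$ be the corresponding number for $v_Jv_0$ and $v_J'v_0'$. We claim that for each $i$ the quantity
$$D^*(\Lambda+o_i(k-1))+d(k)+D(\Lambda-o_i(k))\tag{3}$$
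depends only on $k$ modulo $E_i$. Here $k-1$ is taken modulo $J$.

Write $k=tE_i+a$, and first suppose $a\ne0$. Compare the factor of $y_i=\sigma_t(z)$ occupying $[a|z|-\Lambda,\ a|z|+\Lambda]$ with the factor of $y_i'=\sigma_t'(z')$ occupying $[a|z'|-\Lambda,\ a|z'|+\Lambda]$. The first factor consists of the last $\Lambda+o_i(k-1)$ letters of $z$, the block $v_k$, and the first $\Lambda-o_i(k)$ letters of $z$. The second has the same form. So (3) is the number of differences between the two factors, and these factors do not depend on $t$.

Now suppose $a=0$. Count the differences between the prefixes of length $\Lambda$ of $y_i$ and $y_i'$, reading them through $\sigma_t$ and $\sigma_t'$. Add the differences between their suffixes beginning at $E_i|z|-\Lambda$ and $E_i|z'|-\Lambda$, reading these through $\sigma_{t-1}$ and $\sigma_{t-1}'$, with subscripts modulo $j_i$. The block $v_k$ (or $v_Jv_0$ if $k=0$) consists of the last block of $\sigma_{t-1}$, some constants of $p_i$, and the first block of $\sigma_t$. The constants of $p_i$ contribute no differences. So the total is again (3), and it does not depend on $t$. This proves the claim.

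By (2) and the claim,
$$d(k)-\mu\,o_i(k)+\nu\,o_i(k-1)\quad\text{has period }E_i\text{ in }k.\tag{4}$$

Suppose that $\mu$ and $\nu$ are not both zero. Then there are a real function $\tau$ on $\mathbb Z/J\mathbb Z$ and a constant $\kappa$ such that
$$\mu\tau(k)-\nu\tau(k-1)=d(k)-\kappa\qquad\text{for all }k.$$
If $\mu=\nu$, take $\kappa$ to be the mean of $d$ and form partial sums. If $\mu\ne\nu$, the linear map on the left is injective, as one sees by summing absolute values, and hence it is surjective.

Fix $i$ and set $\psi(k)=(o_i-\tau)(k+E_i)-(o_i-\tau)(k)$. By (4),
$$\mu\psi(k)=\nu\psi(k-1)\qquad\text{for all }k.$$
Since $\mu,\nu\ge0$, either $\psi$ vanishes or all its values have the same strict sign. Its values sum to zero, so it vanishes. Hence $o_i-\tau$ has period $E_i$, for every $i$.

If $k$ is attached by $p_i$, then $o_i(k)=o_i(k^*)$, and so $\tau(k)=\tau(k^*)$. Therefore $\tau$ is constant, and every $o_i$ has period $E_i$. This contradicts (∗).

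So $\mu=\nu=0$. Periodic strings that differ on a set of density zero are equal. Hence $w^\omega=w'^\omega$, and $w=w'$ by primitivity. Also $z$ and $z'$ end with the same cyclic shift of $w$, so $|z|\equiv|z'|\pmod{|w|}$. The lengths of the two strings differ by $J(|z|-|z'|)$. ▌

**THEOREM 5.4.** *Let $P$ be a finite set of one-variable patterns with no common instance. Then $L(P)$ has at most one string of each length, and at most $10C$ strings shorter than $10CJ$. Its remaining strings, if there are any, are*
$$\rho(w^kz),\qquad k=0,1,2,\ldots,$$
*where $\rho$ is a one-variable pattern of degree $J$, $w$ is primitive, $|w|\le3C$, and $z$ is a prefix of $w^\omega$. Their lengths are all the integers $n\ge10CJ$ in one residue class modulo $|w|J$.*

*Proof.* The first assertions follow from Theorem 4.4(d) and the congruence of lengths modulo $J$. For the rest, apply Lemmas 5.1–5.3 to a shortest long string. ▌

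### Triples Suffice

**LEMMA 5.5.** *Suppose that $p$ and $q$ are incompatible, $a$ is compatible with each of them, and $L(p,q,a)$ is infinite. Then all but finitely many strings of $L(p,q)$ lie in $L(a)$.*

*Proof.* Write $j_p,j_q,j_a$ for the degrees. We first show that $j_a$ divides $j_p$ or $j_q$. Suppose not. The patterns $p$ and $q$ have a common string, so they satisfy (i). By Lemma 4.2(a) and Theorem 4.4, we obtain a contradiction if we find a function that respects both.

If $j_p$ divides $j_a$, then $f_a$ respects $p$, because $a$ and $p$ are compatible. So any function respecting $a$ and $q$ also respects $p$. The case in which $j_q$ divides $j_a$ is symmetric.

Otherwise $H_a$ is incomparable with both $H_p$ and $H_q$, and $1/j_a$ lies in neither of them. Let $\gamma=f_a(1/j_a)$. Extend $f_a$ to the nonzero elements of $H_a+H_p+H_q$ by giving it the value $\gamma$ outside $H_a$. By (iii), $f_p=\gamma$ on $H_p\setminus H_a$ and $f_a=\gamma$ on $H_a\setminus H_p$. With (ii), this shows that the extension agrees with $f_p$ on $H_p\setminus\{0\}$ and equals $\gamma$ outside $H_p$. So it respects $p$, and likewise $q$.

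We may therefore assume that $j_a$ divides $j_p$. The common instance of $a$ and $p$ constructed in Theorem 4.4 then has degree $j_p$, so it is $p(\alpha x\beta)$ for some strings $\alpha,\beta$. It generates every sufficiently long string of $L(p)$ that begins with the first block of $a$ and ends with the last block of $a$.

By Theorem 5.4, all but finitely many strings of $L(p,q)$ have the same prefix and the same suffix of any given length. Infinitely many of them lie in $L(a)$. So all but finitely many begin and end as required. ▌

**THEOREM 5.6.** *A finite set of one-variable patterns has infinitely many common strings if and only if each of its subsets with at most three members does.*

*Proof.* Assume that all these subsets have infinitely many common strings. If every two patterns are compatible, Theorem 4.4 applies. So we may assume that an incompatible pair exists.

If a set $Q$ has no common instance and $L(Q)$ is infinite, let $e(Q)$ be the length of the string $w$ in Theorem 5.4. The long strings of $L(Q)$ converge to an infinite string whose least eventual period is $e(Q)$. Hence $e(Q')=e(Q)$ whenever $Q'\supseteq Q$ and $L(Q')$ is infinite.

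We first treat sets of four patterns. If one of the four is compatible with both members of an incompatible pair, then by Lemma 5.5 it excludes only finitely many of the strings common to the other three, and we are done.

Otherwise compatibility is an equivalence relation on the four patterns, with at least two classes. We may name the patterns $p,q,a,b$ so that either $p$ is alone in its class, or the classes are $\{p,b\}$ and $\{q,a\}$.

Let $n_a,n_b,n,n'$ be the lengths of sufficiently long strings of
$$L(p,q,a),\qquad L(p,q,b),\qquad L(p,a,b),\qquad L(q,a,b),$$
respectively. We apply Theorem 5.4 to several incompatible pairs. They are linked through these triples, so they all have the same value $e$.

- The pair $\{p,a\}$ gives $n_a\equiv n\pmod{ej_a}$.
- If $p$ is alone in its class, the pair $\{p,b\}$ gives $n\equiv n_b\pmod{ej_b}$.
- In the other case, the pairs $\{a,b\}$ and $\{q,b\}$ give $n\equiv n'\equiv n_b\pmod{ej_b}$.

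Thus $n_a\equiv n_b$ modulo $e\gcd(j_a,j_b)$. The pair $\{p,q\}$ gives $n_a\equiv n_b$ modulo $eJ_0$, where $J_0=\operatorname{lcm}(j_p,j_q)$. Hence $n_a$ and $n_b$ are congruent modulo
$$e\operatorname{lcm}\bigl(J_0,\gcd(j_a,j_b)\bigr)=\gcd\bigl(e\operatorname{lcm}(J_0,j_a),\ e\operatorname{lcm}(J_0,j_b)\bigr).$$
So the residue classes of long lengths of $L(p,q,a)$ and $L(p,q,b)$ intersect. Since $L(p,q)$ has at most one string of each length, $L(p,q,a,b)$ is infinite.

For a general set $P$, fix an incompatible pair $p,q$. For each $a\in P$, the long lengths of $L(p,q,a)$ fill out a residue class. We have just shown that every two of these classes meet. By the Chinese remainder theorem they all meet. For each sufficiently large length in their intersection, the unique string of that length in $L(p,q)$ belongs to $L(P)$. ▌

The example $\{x0x,\ xx0,\ 1x\}$ shows that three cannot be replaced by two.

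**COROLLARY 5.7.** *Suppose that each member of a finite set of one-variable patterns contains at most $c$ occurrences of constants. If the set has finitely many common strings, then it has at most $30c$.*

*Proof.* Some subset with at most three members has finitely many common strings. It has no common instance, so Theorem 5.4 applies. ▌

By contrast, two patterns of length $O(n)$ with unrestricted variables can have a finite intersection containing at least $2^n$ strings [2, Proposition 2.3 and Theorem 6.1].

## 6. FINDING STRINGS COMMON TO ONE-VARIABLE PATTERNS

We now describe the algorithm. It first tests (i)–(iv) for every pair of patterns, and then proceeds according to the outcome.

*Case 1. Every pair passes.* Then $L(P)$ is infinite and contains $r(0)$, where $r$ is the pattern of Theorem 4.4. Since $r$ may be too long to write down, we output it as a composition.

Let $J_i=\operatorname{lcm}(j_1,\ldots,j_i)$, with $J_0=1$, and let $d_i=J_i/J_{i-1}$. Using formula (1), compute the patterns
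$$\pi_i=x\,g(1/J_i)\,x\,g(2/J_i)\cdots g((d_i-1)/J_i)\,x\qquad(1\le i\le m),$$
where $\pi_i=x$ if $d_i=1$. Output the expression
$$v_0\;\pi_1(\pi_2(\cdots\pi_m(0)\cdots))\;v_J.$$

*Case 2. Some pair $p,q$ fails.* For each $i$ let $Q_i=\{p,q,p_i\}$, and let $C_i'$ and $J_i'$ be the values of $C$ and $J$ for this set. Carry out the following steps.

1. For each $i$, test every $n<13C_i'J_i'$ that satisfies the length congruences of $Q_i$ and is at least the length of each of its members. To test $n$, take $n$ positions. For each pattern, label the positions of its constants and join corresponding positions in consecutive copies of its variable. A common string of length $n$ exists if and only if no connected component carries two different labels.

2. If a length $n\ge10C_i'J_i'$ succeeds, compute $w$ from the resulting string. This determines the residue class of all long lengths of $L(Q_i)$.

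3. Solve the congruences $n\equiv c_i\pmod{j_i}$ for $1\le i\le m$. Among the solutions with $0<n<13CJ$, retain those that are lengths of strings of every $L(Q_i)$.

4. If nothing is retained, report that $L(P)$ is empty. Otherwise output the string of $L(p,q)$ having the least retained length. It was either found in step 1, or can be given as $\rho(w^kz)$ with $k$ in binary. Report that $L(P)$ is infinite if and only if some retained length is at least $10CJ$.

**LEMMA 6.1.** *The algorithm is correct.*

*Proof.* In Case 1, let $r_i$ be the pattern with end blocks $v_0,v_J$ and inner blocks $g(k/J_i)$ for $0<k<J_i$. The function $g$ is constant on each coset of $H_1+\cdots+H_{i-1}$ other than that group itself. Hence $r_i=r_{i-1}(\pi_i)$. Since $r_0=v_0xv_J$ and $r_m=r$, the output is $r(0)$.

In Case 2, Theorem 5.4 applies to $P$ and to every $Q_i$. If $L(P)$ has any long string, then it has one with length in $[10CJ,\,13CJ)$, because $|w|\le3C$. The same is true of each $Q_i$ with its own parameters. So steps 1 and 2 determine all the lengths occurring in $L(Q_i)$.

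Since $L(p,q)$ has at most one string of each length, a length occurs in $L(P)$ exactly when it occurs in every $L(Q_i)$. Thus step 3 finds all lengths of $L(P)$ below $13CJ$, and step 4 is correct. ▌

We measure time on a random-access machine with registers of $O(\log N)$ bits.

**LEMMA 6.2.** *The algorithm runs in time $O(N^5)$.*

*Proof.* Testing the pair $p_i,p_k$ takes $O((j_i+j_k)^2)$ comparisons of reduced words of length $O(N)$. All pairs are therefore tested in time $O(N^4)$. Since $J\le\prod j_i\le2^N$, all integers used have $O(N)$ bits.

In Case 1 we have $\sum d_i\le N$, so $g$ is evaluated at most $N$ times. The extended Euclidean algorithm expresses $1/J$ as a sum of elements of the $H_i$. After that, each use of (1) takes $O(N)$ arithmetic operations. The total time is $O(N^4)$.

In Case 2, step 1 tests $O(N)$ lengths for each $i$. Each test takes time linear in the length, which is $O(Nj_pj_qj_i)$. The total is
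$$O\Bigl(N^2j_pj_q\sum_i j_i\Bigr)=O(N^5).$$
Step 3 checks at most $13C$ integers against $m$ lists and residue classes. This step and the others fit within the same bound. ▌

Combining the two lemmas gives our main result.

**THEOREM 6.3.** *There is an $O(N^5)$-time algorithm which, given any finite set of one-variable patterns of total length $N$, decides whether their set of common strings is empty, finite, or infinite, and outputs a common string in compressed form if one exists.*

Compression cannot be avoided, and we can say how long the answer may have to be.

**COROLLARY 6.4.** *Among sets of one-variable patterns of total length at most $N$ that have a common string, the greatest length of a shortest common string is $\exp\bigl((1+o(1))\sqrt{N\ln N}\bigr)$.*

*Proof.* By Theorems 4.4 and 5.4, the length is at most $13NJ$. For the patterns $x^{j_1},\ldots,x^{j_m}$ it is exactly $J$. By Landau's theorem [7], the largest least common multiple of positive integers with sum at most $N$ is $\exp((1+o(1))\sqrt{N\ln N})$. ▌

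### An Example

Let $P$ consist of
$$p=x01x,\qquad q=xx10,\qquad a=xx0xx010,\qquad b=01xxx0xxx01010.$$
The pair $p,q$ fails (ii), since $f_p(1/2)=01$ and $f_q(1/2)=(10)^{-1}$. Its common strings are $s_k=(01)^k0(01)^{k+1}0$ for $k\ge0$. Steps 1 and 2 give the following.

| set | values of $k$ | lengths |
|---|---|---|
| $\{p,q\}$ | $0,1,2,\ldots$ | $4,8,12,\ldots$ |
| $\{p,q,a\}$ | $2,4,6,\ldots$ | $12,20,28,\ldots$ |
| $\{p,q,b\}$ | $4,7,10,\ldots$ | $20,32,44,\ldots$ |

The common lengths are $20,44,68,\ldots$. The algorithm reports that $L(P)$ is infinite and outputs $(01)^40(01)^50$.

## 7. REMARKS

In Case 2 the algorithm finds a shortest common string. In Case 1, one of the exceptional strings of Theorem 4.4 may be shorter than $r(0)$. Only $C$ lengths need be considered, and each determines the lengths of all the unknowns. By [11], solvability of a word equation can be tested in polynomial time when these lengths are given in binary. So the length of a shortest common string can be computed in polynomial time in this case as well.

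Theorems 3.1 and 6.3 leave open the problem for arbitrarily many two-variable patterns. The method of Section 5 does not apply directly, because the length of a string no longer determines the lengths of the substituted strings.

We also do not know whether there is a constant $h$ such that a finite set of one-variable patterns has a common string whenever every $h$ of its members do. If there is, it exceeds three. The equation $xx10010=0010x1x$ has exactly the two solutions $0$ and $0010$ [9, Example 5]. Hence the patterns $xx$ and $(xx10010)(0010x1x)$ have exactly two common strings. The pattern $001001x$ generates only the shorter of these, and $x1010010$ generates only the longer. Every three of these four patterns have a common string, but all four do not.

By Theorem 5.6, such a constant $h$ would exist if the bound $30c$ in Corollary 5.7 could be replaced by an absolute constant. That would extend the theorem of Nowotka and Saarela [9] that an equation in one unknown with finitely many solutions has at most three.

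## REFERENCES

1. D. Angluin, Finding patterns common to a set of strings, *J. Comput. System Sci.* **21** (1980), 46–62.
2. M. Arenas, P. Barceló, L. Cofré, and A. Kozachinskiy, Language generation in the limit: Complexity barriers and implications for learning, arXiv:2511.05759.
3. R. Dąbrowski and W. Plandowski, Solving two-variable word equations, *in* "Proceedings, ICALP 2004," pp. 408–419.
4. L. Ilie and W. Plandowski, Two-variable word equations, *RAIRO Theor. Inform. Appl.* **34** (2000), 467–501.
5. A. Jeż, One-variable word equations in linear time, *Algorithmica* **74** (2016), 1–48.
6. M. Laine and W. Plandowski, Word equations with one unknown, *Internat. J. Found. Comput. Sci.* **22** (2011), 345–375.
7. E. Landau, Über die Maximalordnung der Permutationen gegebenen Grades, *Arch. Math. Phys.* (3) **5** (1903), 92–103.
8. G. S. Makanin, The problem of solvability of equations in a free semigroup, *Math. USSR-Sb.* **32** (1977), 129–198.
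9. D. Nowotka and A. Saarela, An optimal bound on the solution sets of one-variable word equations and its consequences, *in* "Proceedings, ICALP 2018"; arXiv:1805.09535.
10. W. Plandowski, Satisfiability of word equations with constants is in PSPACE, *J. Assoc. Comput. Mach.* **51** (2004), 483–496.
11. W. Plandowski and W. Rytter, Application of Lempel–Ziv encodings to the solution of word equations, *in* "Proceedings, ICALP 1998," pp. 731–742.
12. L. J. Stockmeyer and A. R. Meyer, Word problems requiring exponential time, *in* "Proceedings, 5th ACM Symposium on Theory of Computing, 1973," pp. 1–9.
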